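# Long-term statistics of hyperbolic and Lorenz chaos in tonically spiking networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Spiking networks trained on a chaotic system seem to reproduce its statistics for as long as they are simulated. Approximation theorems do not explain this. They control trajectories only for a time logarithmic in the error, and a small deterministic error can destroy chaos. We prove a result for unlimited time.

It concerns finite, noise-free integrate-and-fire networks with filtered synapses in which all neurons keep firing, single spikes have a sufficiently small effect, and a non-resonance condition holds. The last condition is automatic for the networks with saturating synapses of Thalmeier et al. Suppose that the rate equation is sufficiently $C^1$-close to a system with a sectional-hyperbolic attractor, such as the classical Lorenz attractor. Then, for almost every initial state in a trapping region, the long-term distribution of the network's signal is close to the physical measure of the attractor. The sum of the positive Lyapunov exponents is close to the entropy of that measure. As an application, we construct ordinary leaky integrate-and-fire networks with slow synapses that obey Dale's law and reproduce the statistics and entropy of the Lorenz attractor to any prescribed accuracy.

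## Author Summary

Nerve cells communicate with spikes, while theories of neural computation often use smooth firing rates. In a chaotic network the two descriptions soon predict different trajectories, so one can only hope that they agree statistically. We prove that they do, over unlimited time, for an important class of chaotic systems. The neurons must fire without pause, each spike must have a small effect, and in some models the neurons must avoid sustained rational frequency ratios. Under these conditions a network without any noise can generate lasting chaos with prescribed statistics.

## Introduction

Thalmeier, Uhlmann, Kappen and Memmesheimer [1] introduced continuous signal coding spiking neural networks (CSNs), extending the spike code of ref. [2] to nonlinear dynamics. One of their networks learned the Lorenz system. Its trajectory soon left that of the teacher, so they judged success by the shape of the attractor and by a return map recorded over a long run. Other spiking implementations of chaos have been assessed similarly [3–5]. This raises a basic question: does a deterministic spiking network have the long-term statistics of the continuous system that it encodes?

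Averaging connects spiking networks to rate equations on finite time intervals [6, 7]. Tracking for unlimited time has been proved in discrete-time networks under a contraction assumption [8], which excludes chaos. Chaos in spiking networks has been studied by mean-field theory and simulation [9–11]. We know of no published theorem that transfers the statistics of a chaotic attractor to a finite deterministic integrate-and-fire network.

There are reasons for doubt. A uniformly small change of a vector field can stabilize an unstable periodic orbit. Inhibitory pulse-coupled networks can fire irregularly for a very long time and then become periodic [12], and periodicity is generic in a discrete-time spiking model [13]. Statistical stability is known for $C^1$-small changes of the vector field [14], but spiking is not such a change. It is discontinuous, its derivative is of order one even for very small spikes, and it adds a nearly neutral variable for each neuron.

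We answer the question for networks with filtered synapses, small spikes and uninterrupted firing, subject to a non-resonance condition. We first show that, in suitable coordinates, the spiking flow converges together with its derivative to the rate flow extended by spike counters. For sectional-hyperbolic attractors we then deduce that the statistics and the sum of the positive Lyapunov exponents are approximately preserved for all time. Finally, we construct networks of three types that satisfy all the assumptions for the Lorenz attractor and for any chaotic uniformly hyperbolic attractor.

## Results

### Spiking networks and their rate equations

#### Network architecture

We consider $N$ neurons with potentials $v_n\in[0,1)$ and a vector $x\in\mathbb R^d$ of synaptic variables. Neuron $n$ spikes when $v_n$ reaches $1$ and is then reset to $0$. With spike trains $s_n(t)=\sum_{t_n}\delta(t-t_n)$, the dynamics are

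$$
\theta\dot v_n=G_n(v_n,x)+\theta H_n(v_n,x)-\theta s_n,\qquad
\dot x=a(x)+\theta\sum_{n=1}^N B_ns_n. \tag{1}
$$

The functions $a,G_n,H_n$ are smooth ($C^\infty$), and $B_n\in\mathbb R^d$. By a *network* we mean a choice of these data. The parameter $\theta>0$ is the size of a spike's effect. It is taken small with the network, including $N$, held fixed.

We have three examples in mind. In each, the normalized synaptic currents obey $\dot r_n=-\lambda_sr_n+s_n$, and $a(x)=-\lambda_sx$.

*CSNs with saturating synapses.* Equation (3) of ref. [1], with its default choice $\gamma=\theta$ and constant inputs, is

$$
\dot V_n=-\lambda_VV_n+\sum_mA_{nm}\tanh(\theta r_m)+(\lambda_s-\lambda_x)\theta r_n-\theta s_n+I_n, \tag{2}
$$

with threshold $\theta/2$. It has the form (1) with $V_n=\theta(v_n-\tfrac12)$, $x=\theta r$ and $H_n=-\lambda_V(v_n-\tfrac12)$. The $B_n$ are the coordinate vectors.

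*Neurons with nonlinear dendrites.* The same substitution applies to

$$
\dot V_n=-\lambda_VV_n+\sum_jD_{nj}\tanh(b_j+\theta W_j\cdot r)+\lambda_s\theta r_n-\theta s_n. \tag{3}
$$

This is the dendritic neuron model of ref. [1], with freely chosen dendritic weights and no fast connections between different neurons.

*Ordinary leaky integrate-and-fire networks.* With $x=\theta\sum_mB_mr_m$, take

$$
\theta\dot v_n=-v_n+b_n+W_n\cdot x-\theta s_n. \tag{4}
$$

The synapses are linear, and the weight from $m$ to $n$ is $\theta W_n\cdot B_m$. If time is measured in membrane time constants, small $\theta$ means slow synapses at fixed firing rates.

#### Assumptions

Where all $G_n$ are positive, the *rate equation* of the network is

$$
\dot x=f(x):=a(x)+\sum_nB_n\nu_n(x),\qquad
\nu_n(x)=\Big(\int_0^1\frac{dv}{G_n(v,x)}\Big)^{-1}. \tag{5}
$$

We denote its flow by $R_t$. For (2), $f(x)=-\lambda_xx+A\tanh x+I$.

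A *trapping region* is a bounded open set $U$ with smooth boundary on which the vector field points strictly inward. We make two assumptions on a trapping region of $f$.

**[A1] Tonic firing.** Every $G_n$ is positive on $[0,1]\times\overline U$.

**[A2] Non-resonance.** For each ordered pair $n\ne m$, at least one of the following holds:

- (a) $\partial_x\log G_n(v,x)\,B_m$ is independent of $v$ for $x\in\overline U$;
- (b) along every forward orbit of (5) in $\overline U$, the ratio $\nu_n/\nu_m$ is irrational at almost all times.

In (2) and (3), $G_n$ does not depend on $v$, so (a) holds for all pairs. It also holds for second-order synapses, where spikes change only variables on which no $G_n$ depends. Alternative (b) serves for networks such as (4).

#### Continuous coordinates

Ref. [1] observes that $V_n+\theta r_n$ is continuous at spike times. We generalize this variable and supplement it with continuous spike counters. Put

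$$
P_n(v,X)=\nu_n(X)\int_0^v\frac{dv'}{G_n(v',X)},
$$

which increases from $0$ to $1$ as $v$ does. Let $k_n$ count the spikes of neuron $n$. Define

$$
X=x+\theta\sum_nB_nP_n(v_n,X),\qquad \varphi_n=P_n(v_n,X),\qquad \Phi_n=\theta(k_n+\varphi_n). \tag{6}
$$

For small $\theta$ the first equation has a unique solution, and $X-x=O(\theta)$. In the variables $Z=(X,\Phi)$ the network generates a flow $\Psi_t$ of bi-Lipschitz homeomorphisms (Lemma S1). We compare it with the smooth flow

$$
\overline\Psi_t(X,\Phi)=\Big(R_tX,\ \Phi+\int_0^t\nu(R_\tau X)\,d\tau\Big). \tag{7}
$$

### Propagation of small perturbations

**Theorem 1.** *Assume [A1] and [A2], and fix $T>0$. On $\overline U\times\mathbb R^N$, as $\theta\to0$,*

$$
\sup|\Psi_T-\overline\Psi_T|=O(\theta),\qquad
\operatorname{ess\,sup}\|D\Psi_T-D\overline\Psi_T\|\longrightarrow0 .
$$

*If all pairs satisfy (a), the second quantity is also $O(\theta)$.*

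The first estimate is the usual averaging statement. The second concerns perturbations far smaller than one spike, which act only by shifting spike times. It says that these shifts together reproduce the linearized rate equation.

### Statistics over unlimited time

Let the *teacher* be a smooth vector field $f^*$ with flow $S_t$ and trapping region $U$. We assume that $\Lambda=\bigcap_{t\ge0}S_t(\overline U)$ is a *sectional-hyperbolic attractor* (Methods). Examples are all chaotic uniformly hyperbolic attractors and the Lorenz attractor with parameters $10$, $28$, $8/3$. Such an attractor has a unique physical measure $\mu$, which gives the time averages of almost all orbits in $U$. Its entropy $h>0$ equals the sum of its positive Lyapunov exponents.

We draw the initial state $(X,\varphi)$ uniformly from $U\times[0,1)^N$. This is the only randomness. The distribution of the signal up to time $t$ is

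$$
\mu_t=\frac1t\int_0^t\delta_{x(\tau)}\,d\tau .
$$

We compare distributions in the Wasserstein distance $d_W$, the largest difference between the averages of a $1$-Lipschitz function.

For a matrix $M$ with singular values $\sigma_1\ge\sigma_2\ge\dots$, put $\ell(M)=\sum_i\max(0,\log\sigma_i)$. Then $t^{-1}\ell(D\Psi_t)$ is the sum of the positive finite-time Lyapunov exponents of the spiking network. We evaluate it between spikes.

**Theorem 2.** *Let the teacher have a sectional-hyperbolic attractor, and let $\varepsilon>0$. There are $\delta,c>0$, depending only on the teacher and $\varepsilon$, with the following property. For every network that satisfies [A1], [A2] and $\|f-f^*\|_{C^1(\overline U)}<\delta$, there are $C,\theta_0>0$ such that for all $\theta<\theta_0$:*

*(i) For all $t>0$,*

$$
\operatorname{Prob}\big(d_W(\mu_t,\mu)>\varepsilon\big)\le Ce^{-ct}. \tag{8}
$$

*In particular, $\limsup_{t\to\infty}d_W(\mu_t,\mu)\le\varepsilon$ for almost every initial state.*

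*(ii) For almost every initial state,*

$$
\limsup_{t\to\infty}\big|t^{-1}\ell(D\Psi_t)-h\big|\le\varepsilon . \tag{9}
$$

*(iii) If $\Lambda$ is uniformly hyperbolic with $k$ unstable directions, then (9) also holds with $\ell$ replaced by $\log(\sigma_1\cdots\sigma_k)$.*

The spike size stays fixed while $t\to\infty$. For $\varepsilon<h$, almost every orbit therefore has a positive Lyapunov exponent, and the chaos is not a transient. The choice $f^*=f$ is allowed, in which case the theorem compares a network with its own rate equation.

### Applications

**Theorem 3.** *Let the teacher's attractor be the classical Lorenz attractor or a chaotic uniformly hyperbolic attractor in $\mathbb R^d$, and let $\varepsilon>0$. There is a finite network of each of the following types:*

1. *a CSN with saturating synapses, Equation (2);*
2. *a network of $d$ neurons with nonlinear dendrites, Equation (3);*
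3. *an ordinary leaky integrate-and-fire network, Equation (4), in which every neuron is purely excitatory or purely inhibitory,*

*for which conclusions (i) and (ii) of Theorem 2 hold for all sufficiently small $\theta$. Here $\mu_t$ is the distribution of a fixed affine readout of $x$, and initial states are drawn from a trapping region of the network's rate equation.*

Thus three neurons with sufficiently many nonlinear dendrites can reproduce Lorenz statistics. With more neurons, neither dendritic nor synaptic nonlinearities are needed.

## Discussion

Under the stated assumptions, a chaotic rate equation describes the spiking network statistically for all time. Two facts are responsible. First, the order-one errors in the linearized dynamics are derivatives of periodic functions of the phases, once the resets are included, and so they average to zero. Second, the unwrapped phases grow only linearly. They add a polynomial factor to volume estimates and cannot offset the exponential rarity of atypical orbits.

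The comparison of volume with topological pressure goes back to Bowen and Ruelle [15] and Young [16]. Its use without distortion estimates follows work on $C^1$ systems [17, 18]. The closest stability theorem is that of Araújo [14], for smooth vector fields on a fixed phase space. Park, Yang and Chandramoorthy [19] emphasized that learning derivatives matters for the statistics of smooth surrogate models. The new steps here are the limit for the linearized spiking dynamics and a volume estimate for Lipschitz flows with arbitrarily many additional neutral variables.

We do not treat neurons that fall silent, instantaneous couplings between different neurons, or networks that violate [A2]. In particular, the distributed network used for the Lorenz simulation in ref. [1] is not covered. Its directly coding counterpart is covered when it fires tonically. We show that suitable weights exist, but not that FORCE learning finds them. The bound $\theta_0$ is not explicit. Finally, we bound all limit points of the time averages and do not assert that the averages converge at fixed $\theta$.

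## Methods

### Sectional-hyperbolic attractors

Write $\mathfrak m(M)=\|M^{-1}\|^{-1}$. The set $\Lambda$ is a sectional-hyperbolic attractor if it has a dense orbit, is not a single orbit, contains only hyperbolic equilibria, and carries a continuous invariant splitting $E^s\oplus E^{cu}$ as follows. We require $\dim E^s\ge1$ and $\dim E^{cu}\ge2$. For some $K,\kappa_0>0$, all $p\in\Lambda$ and all $t\ge0$,

$$
\|DS_t|E^s_p\|\le Ke^{-\kappa_0t}\min\{1,\mathfrak m(DS_t|E^{cu}_p)\},
$$

and $DS_t$ multiplies areas in every two-dimensional subspace of $E^{cu}_p$ by at least $K^{-1}e^{\kappa_0t}$.

Let $\psi(p)$ be the trace of the orthogonal compression of $Df^*(p)$ to $E^{cu}_p$. It is continuous, and

$$
\log\big|\det(DS_t|E^{cu}_p)\big|=\int_0^t\psi(S_\tau p)\,d\tau .
$$

We extend $\psi$ continuously to $\mathbb R^d$.

### Published results used

Below, $\mu'$ ranges over invariant probability measures on $\Lambda$, and $h(\mu')$ is the entropy of $S_1$.

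**M1.** A sectional-hyperbolic attractor of a smooth field has a unique physical measure $\mu$, which is an SRB measure [14, 15, 20, 21]. Moreover,

$$
h(\mu')\le\int\psi\,d\mu',\qquad\text{with equality exactly for }\mu'=\mu .
$$

This characterization follows by ergodic decomposition. At an equilibrium, $h=0<\psi$. For any other ergodic measure, the exponents in $E^{cu}$ are positive except for the zero along the flow. The inequality is then Ruelle's inequality. Equality characterizes SRB measures [22], and ergodic hyperbolic SRB measures are physical [23].

**M2.** For a $C^\infty$ flow, $\mu'\mapsto h(\mu')$ is upper semicontinuous [24].

**M3.** For continuous $\chi$, put $\mathcal P(\chi)=\sup_{\mu'}\big(h(\mu')+\int\chi\,d\mu'\big)$. Call $\Xi\subset\Lambda$ $(L,\rho)$-separated if any two of its orbits are more than $\rho$ apart at some time in $[0,L]$. By the variational principle (see [15]), for each $\rho>0$,

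$$
\limsup_{L\to\infty}\frac1L\log\sup_\Xi\sum_{p\in\Xi}\exp\int_0^L\chi(S_\tau p)\,d\tau\le\mathcal P(\chi).
$$

**M4.** Chaotic uniformly hyperbolic attractors and the classical Lorenz attractor [25, 26] are sectional-hyperbolic attractors, and remain so under $C^1$-small changes of the field. The splitting and the physical measure depend continuously on the smooth field in the $C^1$ topology ([14], Theorem B, for the measure). Hence so does $h=\int\psi\,d\mu$.

**M5.** An attracting set has arbitrarily small trapping regions, given by a smooth Lyapunov function [27].

## S1 Supporting information

### 1. The continuous flow

We modify $a,G_n,H_n$ outside a neighborhood of $\overline U$ so that they and all their derivatives are bounded and $\inf G_n>0$. For small $\theta$ this does not affect orbits with $X\in\overline U$. In Sections 1 and 2, constants may depend on the network and on a fixed time horizon. They do not depend on $\theta$ or on the initial state.

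Equation (6) determines $X$ by the contraction principle. Conversely, $(X,\varphi)$ determines $v_n=P_n(\cdot,X)^{-1}(\varphi_n)$ and

$$
x=X-\theta\sum_mB_m\varphi_m .
$$

At a spike of neuron $n$, the vector $x$ gains $\theta B_n$ and $P_n$ drops from $1$ to $0$. The same $X$ therefore solves (6) before and after the spike, and $Z$ is continuous. Between spikes,

$$
\dot\Phi_n=\nu_n(X)\frac{G_n(v_n,x)+\theta H_n(v_n,x)}{G_n(v_n,X)}+\theta\,\partial_XP_n(v_n,X)\dot X,\qquad
\dot X=a(x)+\sum_nB_n\dot\Phi_n .
$$

For small $\theta$, this linear system for $\dot Z$ has a solution that is smooth in $(\varphi,X,\theta)$ on the closed cube $\varphi\in[0,1]^N$, including at $\theta=0$. Taylor expansion gives

$$
\dot Z=F_\theta(Z)=\overline F(X)+\theta Q(\varphi,X)+\theta^2Q^{(2)}(\varphi,X,\theta),\qquad \overline F=(f,\nu). \tag{S1}
$$

Here $\varphi_n$ is the fractional part of $\Phi_n/\theta$, and $Q,Q^{(2)}$ have bounded derivatives. With $G_n,H_n,P_n$ evaluated at $(v_n,X)$,

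$$
\begin{aligned}
Q_{\Phi_n}&=\nu_n\frac{H_n}{G_n}+\partial_XP_n\,f-\nu_n\sum_m(\partial_x\log G_n\,B_m)\,\varphi_m,\\
Q_X&=-Da\sum_mB_m\varphi_m+\sum_nB_nQ_{\Phi_n}.
\end{aligned} \tag{S2}
$$

By [A2], for $X\in\overline U$ each component of $Q$ is a finite sum of smooth terms of two kinds. A term depends either on $X$ and one phase, or on $X$ and the two phases of a pair that satisfies (b).

**Lemma S1.** *For small $\theta$, (S1) defines a flow $\Psi_t$ on $\mathbb R^{d+N}$ that commutes with shifts of $\Phi$ by $\theta\mathbb Z^N$. For $t$ in a bounded interval, of either sign, $\Psi_t$ is Lipschitz uniformly in $\theta$, and $|\Psi_t-\overline\Psi_t|\le C\theta$. The set $\overline U\times\mathbb R^N$ is forward invariant. On almost every orbit no two neurons spike simultaneously.*

*Proof.* We have $\dot\Phi_n\ge c>0$. Solutions can therefore be continued in both time directions through the cells $\mathbb R^d\times\prod_n[\theta k_n,\theta(k_n+1))$. Within a cell $DF_\theta$ is bounded uniformly in $\theta$, and everywhere $|F_\theta-\overline F|\le C\theta$. Hence

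$$
|F_\theta(Z)-F_\theta(Z')|\le C|Z-Z'|+C\theta\,\mathbf 1\{Z,Z'\text{ lie in different cells}\}.
$$

Take two solutions and let $\Delta$ be their largest distance on $[0,t]$. If $\Delta\le\theta$, they can be in different cells only while some $\Phi_n$ is within $\Delta$ of $\theta\mathbb Z$. This takes total time at most $C\Delta(t/\theta+1)$. If $\Delta>\theta$, the last term above is at most $C\Delta$. In both cases

$$
\Delta\le|Z(0)-Z'(0)|+C(t+\theta)\Delta .
$$

This gives Lipschitz constant $2$ for a short time independent of $\theta$. Iteration gives the claimed bound, and the same argument applies in reversed time.

The estimate of $\Psi_t-\overline\Psi_t$ follows from Gronwall's inequality. Forward invariance follows from $\dot X=f(X)+O(\theta)$, and shift invariance from (S1).

The states in which two of the $\Phi_n$ lie in $\theta\mathbb Z$ form countably many subspaces of codimension two. The map $(Z,t)\mapsto\Psi_{-t}Z$ is locally Lipschitz, so the union of the orbits through these subspaces has measure zero. ∎

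### 2. Proof of Theorem 1

The first estimate is part of Lemma S1. For the second, consider an orbit with no simultaneous spikes and no spike at time $0$ or $T$. This excludes a null set.

**The variational equation.** Put $Y(t)=D\Psi_t$, taken right-continuous at spikes. Let $e_m^{\mathsf T}$ be the row vector that selects the component $\Phi_m$. Between spikes,

$$
\dot Y=\Big[D\overline F+\sum_m\partial_{\varphi_m}Q\;e_m^{\mathsf T}+O(\theta)\Big]Y .
$$

A perturbation $\zeta$ advances a spike of neuron $m$ by $e_m^{\mathsf T}\zeta/\dot\Phi_m^-$. At that spike, therefore,

$$
Y^+=\Big[I+\frac{(F_\theta^+-F_\theta^-)e_m^{\mathsf T}}{\dot\Phi_m^-}\Big]Y^-
=\Big[I-\frac{\theta}{\nu_m}[Q]_m\,e_m^{\mathsf T}+O(\theta^2)\Big]Y^-,
$$

where $[Q]_m=Q|_{\varphi_m=1}-Q|_{\varphi_m=0}$. There are $O(1/\theta)$ spikes in $[0,T]$. Thus $Y$ and its total variation are bounded uniformly in $\theta$.

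Define

$$
J_m(t)=\int_0^t\partial_{\varphi_m}Q\,d\tau-\theta\sum_{t_m\le t}\frac{[Q]_m}{\nu_m}. \tag{S3}
$$

Then

$$
Y(t)=I+\int_0^tD\overline F\,Y\,d\tau+\sum_m\int_{(0,t]}dJ_m\;e_m^{\mathsf T}Y^-+O(\theta).
$$

Integration by parts bounds the last sum by $C\max_m\sup_t|J_m(t)|$. Since $X(t)=R_tX(0)+O(\theta)$, Gronwall's inequality gives

$$
\|Y(T)-D\overline\Psi_T\|\le C\Big(\theta+\max_m\sup_{t\le T}|J_m(t)|\Big). \tag{S4}
$$

As $J_m$ is linear in $Q$, we can treat the terms of (S2) separately.

**Terms with one phase.** A term $\alpha(\varphi_m,X)$ contributes only to $J_m$. The function $\theta\alpha/\nu_m$ has time derivative $\partial_{\varphi_m}\alpha+O(\theta)$ between spikes. It jumps by $-\theta[\alpha]_m/\nu_m$ at spikes of $m$ and is continuous at other spikes. The contribution to $J_m(t)$ is thus the increment of $\theta\alpha/\nu_m$ plus $O(\theta)$, which is $O(\theta)$. This proves the theorem when all pairs satisfy (a).

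**Terms with two phases.** Let $\alpha(\varphi_n,\varphi_m,X)$ belong to a pair satisfying (b). That condition is symmetric, so it suffices to treat the contribution to $J_m$. By compactness of $\overline U$, it also suffices to prove convergence along any sequence of orbits with $\theta\to0$ and $X(0)\to p$. Along such a sequence $X(t)\to R_tp$ uniformly.

Let $\mathcal M_\theta$ be the image of $dt$ under the map $t\mapsto(t,\varphi_n,\varphi_m)\in[0,T]\times\mathbb T^2$. Let $\mathcal M$ be any weak limit point. Its time marginal is $dt$.

For smooth $g$ and integers $(k,l)\ne(0,0)$, the function $\theta g(t)e^{2\pi i(k\varphi_n+l\varphi_m)}$ is continuous at spikes and of size $O(\theta)$. Integrating its derivative and passing to the limit yields

$$
\int g(t)\,(k\nu_n+l\nu_m)(R_tp)\,e^{2\pi i(k\varphi_n+l\varphi_m)}\,d\mathcal M=0 .
$$

By (b), the factor $k\nu_n+l\nu_m$ is nonzero for almost every $t$. Since $g$ is arbitrary, all nontrivial Fourier coefficients of the conditional measures of $\mathcal M$ vanish. Hence $\mathcal M_\theta$ converges to $dt\,d\varphi_n\,d\varphi_m$.

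Next consider the phase of $n$ at the spikes of $m$:

$$
\mathcal S_\theta=\theta\sum_{t_m\le T}\delta_{(t_m,\varphi_n(t_m))}.
$$

Let $\chi$ be smooth on $[0,T]\times\mathbb T$. The function $\theta\varphi_m\chi(t,\varphi_n)$ is $O(\theta)$ and jumps by $-\theta\chi$ at spikes of $m$. Between them its derivative is $\nu_m\chi+\nu_n\varphi_m\partial_\varphi\chi+O(\theta)$. Consequently,

$$
\int\chi\,d\mathcal S_\theta=\int(\nu_m\chi+\nu_n\varphi_m\partial_\varphi\chi)\,d\mathcal M_\theta+o(1)
\longrightarrow\iint\nu_m(R_tp)\,\chi\,dt\,d\varphi_n .
$$

Here we used $\int\partial_\varphi\chi\,d\varphi_n=0$, and the fact that weak convergence extends to bounded functions whose discontinuities have limit measure zero. Thus $\mathcal S_\theta\to\nu_m\,dt\,d\varphi_n$.

By the same fact, both parts of the contribution of $\alpha$ to (S3) converge to

$$
\int_0^t\!\!\int_0^1\big(\alpha(\varphi_n,1,R_\tau p)-\alpha(\varphi_n,0,R_\tau p)\big)\,d\varphi_n\,d\tau .
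$$

Their difference tends to zero for each $t$. Its increment between $t$ and $t'$ is at most $C(|t-t'|+\theta)$, so the convergence is uniform. Equation (S4) completes the proof. ∎

### 3. The volume of orbits with a given itinerary

The following convention fixes the order of choices. A statement holds *for accurate networks* if there is $\delta>0$, independent of the network, such that it holds whenever [A1], [A2] and $\|f-f^*\|_{C^1(\overline U)}<\delta$ are satisfied and $\theta$ is below a network-dependent bound. Constants $C$ may depend on the network, but not on $\theta$, the orbit or its length. Finitely many such statements can be imposed together. We always take $\delta$ small enough that $U$ is a trapping region for $f$.

**Lemma S2.** *Given $\rho,L>0$, there is $t_0$ such that the following holds for accurate networks. For every orbit with $X(0)\in\overline U$ and every $t\ge t_0$, some $p\in\Lambda$ satisfies $|X(t+\tau)-S_\tau p|\le\rho$ for $0\le\tau\le L$.*

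*Proof.* The compact sets $S_t(\overline U)$ decrease to $\Lambda$. Choose $t_0$ so that every teacher orbit of length $L$ starting in $S_{t_0}(\overline U)$ stays within $\rho/2$ of an orbit in $\Lambda$. We have $|\dot X-f^*(X)|\le\delta+C\theta$. By Gronwall's inequality, $X$ stays within $\rho/2$ of the teacher orbit through $X(t-t_0)$ for time $t_0+L$, provided $\delta$ and $\theta$ are small. ∎

Fix $T$ so that $\|DS_T|E^s_p\|\le\frac18\min\{1,\mathfrak m(DS_T|E^{cu}_p)\}$ on $\Lambda$.

**Lemma S3.** *Given $\eta>0$, there is $\rho_0>0$ such that the following holds for accurate networks. For any $q_0,\dots,q_n\in\Lambda$, put*

$$
\Omega=\{Z:\ |X(jT)-q_j|\le\rho_0\ \text{ for }0\le j\le n\},\qquad
\Sigma=\sum_{j<n}\int_0^T\psi(S_\tau q_j)\,d\tau .
$$

*Then for every unit cube $\mathcal C\subset\mathbb R^N$,*

$$
\operatorname{Leb}\big(\Omega\cap\{\Phi\in\mathcal C\}\big)\le C(n+1)^Ne^{\eta nT-\Sigma}. \tag{S5}
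$$

*Moreover, for $Z\in\Omega$ outside a null set that does not depend on the $q_j$,*

$$
\ell(D\Psi_{nT}(Z))\ge\Sigma-\eta nT-C. \tag{S6}
$$

*Proof.* Take $\rho_0$ smaller than the distance from $\Lambda$ to $\partial U$. We may assume that $\Omega$ is nonempty. Then $|S_Tq_j-q_{j+1}|$ is uniformly small when $\rho_0$, $\delta$ and $\theta$ are small.

*Coordinates.* Near $q_j$ write $X-q_j=z+u$ with $z\in E^s_{q_j}$ and $u\in E^{cu}_{q_j}$. Put $w=(u,\kappa\Phi)$, where $\kappa>0$ is chosen below, and use the Euclidean norm in $(z,w)$.

Let $M^s_j$ and $M^{cu}_j$ be the diagonal blocks of $DS_T(q_j)$ with respect to the splittings at $q_j$ and $q_{j+1}$. At almost every point of the convex set $\{|X-q_j|\le\rho_0\}\times\mathbb R^N$, write

$$
D\Psi_T=\operatorname{diag}(M^s_j,M^{cu}_j,I_N)+\mathcal E. \tag{S7}
$$

Let $\eta_1>0$. We use the continuity and invariance of the splitting, together with Theorem 1. They allow us to choose $\rho_0$ and $\delta$ independently of the network so that, for small $\theta$:

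- the $X$-to-$X$ block of $\mathcal E$ has norm at most $\eta_1$;
- $\mathfrak m_j:=\min\{1,\mathfrak m(M^{cu}_j)\}$ is at least a constant $\mathfrak m_*>0$ determined by the teacher;
- $\|M^s_j\|\le\mathfrak m_j/4$;
- $\log|\det M^{cu}_j|$ is within $\eta_1$ of $\int_0^T\psi(S_\tau q_j)\,d\tau$.

By Theorem 1 and (7), the other three blocks of $\mathcal E$ have sizes $O(\kappa)$, $o(1)/\kappa$ and $o(1)$ as $\theta\to0$. Given the network and $\eta_2>0$, we first fix $\kappa$ and then take $\theta$ small, so that all three are at most $\eta_2$. We take $\eta_1,\eta_2$ small enough that $\|\mathcal E\|\le\mathfrak m_*/4$.

*Cones.* Suppose that a vector satisfies $|\Delta z|\le|\Delta w|$. Its image under (S7) satisfies

$$
|\Delta z'|\le\tfrac{1+\sqrt2}{4}\,\mathfrak m_j|\Delta w|,\qquad
|\Delta w'|\ge\tfrac{4-\sqrt2}{4}\,\mathfrak m_j|\Delta w| .
$$

The cone $|\Delta z|\le|\Delta w|$ is therefore preserved. The same inequalities hold for differences of points in the convex set above, because there $\Psi_T$ differs from the diagonal linear map by a map with Lipschitz constant at most $\mathfrak m_*/4$. It follows that, on the intersection of $\Omega$ with a slice $z_0=\text{const}$, the Lipschitz map $w_0\mapsto w_n$ is injective.

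*Jacobians.* The flow is bi-Lipschitz, so almost every orbit avoids the exceptional set of (S7) at all times $jT$. Along such an orbit, the image of the tangent space of the slice is at each step a graph $\Delta z=K_j\Delta w$ with $\|K_j\|\le1$. The induced map $\Delta w\mapsto\Delta w'$ is

$$
\begin{pmatrix}M^{cu}_j+\mathcal E_1&\mathcal E_2\\ \mathcal E_3&I_N+\mathcal E_4\end{pmatrix},\qquad
\mathcal E_1,\mathcal E_2=O(\eta_1+\eta_2),\quad \mathcal E_3,\mathcal E_4=O(\eta_2).
$$

Its determinant is

$$
\det(I_N+\mathcal E_4)\,\det\big(M^{cu}_j+\mathcal E_1-\mathcal E_2(I_N+\mathcal E_4)^{-1}\mathcal E_3\big).
$$

The logarithm of its modulus is thus $\int_0^T\psi(S_\tau q_j)\,d\tau+O(\eta_1)+O(N\eta_2)$, with constants that depend only on the teacher. Choose $\eta_1$ from $\eta$, and then $\eta_2$ from $\eta$ and $N$, so that the error is at most $\eta T$. The Jacobian of $w_0\mapsto w_n$ is then at least $e^{\Sigma-\eta nT}$.

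Since $e^{\ell(M)}$ is the largest factor by which $M$ expands volumes of any dimension, this proves (S6).

For initial states with $\Phi\in\mathcal C$, the endpoint $u_n$ lies in a bounded set and $\Phi(nT)$ lies in a cube of side $C(n+1)$. By injectivity and the area formula, almost every slice meets $\Omega\cap\{\Phi\in\mathcal C\}$ in volume at most $C(n+1)^Ne^{\eta nT-\Sigma}$. Integration over the bounded range of $z_0$ proves (S5). ∎

### 4. Proof of Theorem 2

**Proposition S4.** *For continuous $g$ and $\varepsilon>0$ there is $c>0$ such that, for accurate networks and all $t>0$,*

$$
\operatorname{Prob}\Big(\Big|\frac1t\int_0^tg(x(\tau))\,d\tau-\int g\,d\mu\Big|>\varepsilon\Big)\le Ce^{-ct}.
$$

*The same holds with $X$ in place of $x$. For almost every initial state, all limit points of these averages are within $\varepsilon$ of $\int g\,d\mu$.*

*Proof.* We may assume $\int g\,d\mu=0$. It suffices to bound the upper tail, since we can then replace $g$ by $-g$.

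*Negative pressure.* There is $\beta\in(0,1]$ such that $\chi=\beta(g-\varepsilon)-\psi$ has $\mathcal P(\chi)<0$. Otherwise there would be $\beta_i\to0$ and invariant measures $\mu'_i$ with

$$
h(\mu'_i)-\int\psi\,d\mu'_i+\beta_i\Big(\int g\,d\mu'_i-\varepsilon\Big)\ge-\beta_i^2 .
$$

By M1, this implies $\int g\,d\mu'_i\ge\varepsilon-\beta_i$. By M2, a limit point $\mu'$ satisfies $h(\mu')\ge\int\psi\,d\mu'$, so $\mu'=\mu$. This contradicts $\int g\,d\mu=0$. Define $c$ by $\mathcal P(\chi)=-5c$.

*Itineraries.* Take $\rho_0$ from Lemma S3 with $\eta=c$. Choose $\rho\le\rho_0/2$ so that $|g(y)-g(p)|\le c$ whenever $p\in\Lambda$ and $|y-p|\le3\rho$. By M3, there are a multiple $L$ of $T$ and a maximal $(L,\rho)$-separated set $\Xi\subset\Lambda$ with

$$
\sum_{p\in\Xi}\exp\int_0^L\chi(S_\tau p)\,d\tau\le e^{-4cL}. \tag{S8}
$$

By Lemma S2 and maximality, every network orbit has, for each $k$, an itinerary $(p_0,\dots,p_{k-1})\in\Xi^k$ with

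$$
|X(t_0+iL+\tau)-S_\tau p_i|\le2\rho\qquad(0\le i<k,\ 0\le\tau\le L).
$$

For small $\theta$ we also have $|x-X|\le\rho$.

The event that an orbit has a given itinerary is invariant under shifts of $\Phi$ by $\theta\mathbb Z^N$. We may therefore compute its probability with $\Phi(0)$ uniform in $[0,\theta\lfloor1/\theta\rfloor)^N$, a cube of side between $\frac12$ and $1$. The map $\Psi_{t_0}$ distorts volume by a bounded factor and moves $\Phi$ a bounded distance. We apply (S5) to its image, taking for the $q_j$ the points of the itinerary at multiples of $T$. This gives

$$
\operatorname{Prob}(p_0,\dots,p_{k-1})\le C(k+1)^N\exp\Big(ckL-\sum_i\int_0^L\psi(S_\tau p_i)\,d\tau\Big).
$$

*Summation.* On this event, for $t_0+kL\le t<t_0+(k+1)L$,

$$
\beta\int_0^t(g(x)-\varepsilon)\,d\tau\le C+ckL+\sum_i\int_0^L\beta\big(g(S_\tau p_i)-\varepsilon\big)\,d\tau .
$$

Summing over all itineraries and using (S8), we obtain

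$$
\mathbb E\exp\Big(\beta\int_0^t(g(x)-\varepsilon)\,d\tau\Big)\le C(k+1)^Ne^{2ckL}e^{-4ckL}\le C'e^{-ct}.
$$

Markov's inequality gives the tail bound, and bounded times are covered by enlarging $C$. The proof for $X$ is identical. The last assertion follows from the Borel–Cantelli lemma at integer times. ∎

**Part (i).** Fix a ball containing $\overline U$ in its interior. The $1$-Lipschitz functions on it that vanish at its center have a finite $\varepsilon/3$-net in the supremum norm. Applying Proposition S4 with tolerance $\varepsilon/3$ to the members of this net proves (i).

**Part (ii).** The function $\ell$ is continuous and satisfies $\ell(MM')\le\ell(M)+\ell(M')$. Thus $\ell(D\Psi_t)$ changes by a bounded amount under a fixed linear change of coordinates. By Lemma S1, the same is true when a time interval of bounded length is added at either end.

For the lower bound, use Lemma S3 with $\eta=\varepsilon/3$. Choose $\rho\le\rho_0$ so that $\psi$ changes by at most $\varepsilon/3$ within distance $\rho$ of any point of $\Lambda$. Lemma S2 with $L=T$ supplies points $q_j$ for every orbit. Equation (S6) then gives, almost surely,

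$$
\ell(D\Psi_t)\ge\int_0^t\psi(X)\,d\tau-\tfrac23\varepsilon t-C .
$$

Since $\int\psi\,d\mu=h$, Proposition S4 with tolerance $\varepsilon/3$ yields $\liminf t^{-1}\ell(D\Psi_t)\ge h-\varepsilon$.

For the upper bound, the multiplicative ergodic theorem and M1 provide $L_1$ such that $g_1=\ell(DS_{L_1})/L_1$ satisfies $\int g_1\,d\mu\le h+\varepsilon/3$. Take $\delta$ so small that $\ell(DR_{L_1})\le L_1(g_1+\varepsilon/6)$ on $\overline U$.

In the coordinates $(X,\kappa\Phi)$, Theorem 1 makes $D\Psi_{L_1}$ arbitrarily close to $\operatorname{diag}(DR_{L_1},I_N)$ when first $\kappa$ and then $\theta$ are small. The identity block contributes nothing to $\ell$. Hence, almost everywhere,

$$
\ell(D\Psi_{L_1}(Z))\le L_1\big(g_1(X)+\varepsilon/3\big).
$$

By Fubini's theorem, almost every orbit satisfies this at almost all times. Divide $[0,t]$ into blocks of length $L_1$, starting at an offset in $[0,L_1]$. Subadditivity and averaging over the offset give

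$$
\ell(D\Psi_t)\le C+\int_0^t\big(g_1(X)+\varepsilon/3\big)\,d\tau .
$$

Proposition S4, applied to a continuous extension of $g_1$, yields $\limsup t^{-1}\ell(D\Psi_t)\le h+\varepsilon$.

**Part (iii).** The upper bound follows from (ii). For the lower bound, use the hyperbolic splitting $E^s\oplus\mathbb Rf^*\oplus E^u$ and choose $T$ with

$$
\mathfrak m(DS_T|E^u)\ge8\max\{1,\|DS_T|(E^s\oplus\mathbb Rf^*)\|\}.
$$

In the proof of Lemma S3, let $w$ now be the $E^u$ coordinate alone, and let $z$ contain all other coordinates, including $\kappa\Phi$. The cone inequalities hold unchanged, with $\mathfrak m_j$ the least expansion of the $E^u$ block. The induced map on $w$ is that block plus $O(\eta_1+\eta_2)$.

We obtain (S6) with $\log(\sigma_1\cdots\sigma_k)$ in place of $\ell$, and with the volume expansion rate $\psi^u$ along $E^u$ in place of $\psi$. Since $\int\psi^u\,d\mu=h$, the lower bound follows as in (ii). ∎

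### 5. Proof of Theorem 3

We use a standard approximation argument [28]. Let $\sigma$ be smooth and not a polynomial on an open interval $\mathcal I$. Call $(W,b)$ admissible if $W\in\mathbb R^d$ has positive entries and $b+W\cdot y\in\mathcal I$ for all $y\in\overline U$. For every $r$, linear combinations of the admissible functions $\sigma(b+W\cdot y)$ approximate any smooth function in $C^r(\overline U)$.

Indeed, the closure of their span contains the $W$-derivatives $y^\alpha\sigma^{(|\alpha|)}(b+W\cdot y)$. Choosing $b$ with $\sigma^{(|\alpha|)}(b)\ne0$ and letting $W\to0$ gives every monomial.

#### Nonlinear dendrites

Translate $\overline U$ into the positive orthant. The rate field of (3) is $f_n(x)=\sum_jD_{nj}\tanh(b_j+W_j\cdot x)$, and we can choose it within $\delta$ of $f^*$ in $C^1$. For large $\lambda_s$, the functions $G_n=f_n+\lambda_sx_n$ are positive. Alternative (a) holds, so Theorem 2 applies.

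#### Saturating synapses

Fix $\lambda_x>1+\sup_{\overline U}\|Df^*\|$. Using $\sigma=\tanh$ on $(0,\infty)$, approximate $f^*$ in $C^1$ by

$$
\tilde f(y)=-\lambda_xy+D\tanh(b+Wy).
$$

Here $D$ is $d\times N$ and $W$ is $N\times d$. Adding units with zero output if necessary, we may assume that $W$ has rank $d$. For a sufficiently good approximation, $\|D\tilde f\|<\lambda_x$ on $\overline U$. By M4, $\tilde f$ then has a sectional-hyperbolic attractor $\tilde\Lambda$ whose physical measure and entropy are within $\varepsilon/2$ of $\mu$ and $h$.

In (2), set $A=WD$ and $I=\lambda_xb$. Write $x=b+Wy+\zeta$, with $\zeta$ orthogonal to the range of $W$. The rate equation becomes

$$
\dot y=-\lambda_xy+D\tanh(b+Wy+\zeta),\qquad \dot\zeta=-\lambda_x\zeta .
$$

Thus $\tilde\Lambda\times\{0\}$ is an attractor in $\mathbb R^N$.

Let $\tilde S_t$ be the flow of $\tilde f$, and let $\Gamma(y)$ be the $\zeta$-derivative of the first equation at $\zeta=0$. Over $\tilde\Lambda$, the graphs

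$$
\Delta y=-\int_0^\infty e^{-\lambda_xt}\,(D\tilde S_t(y))^{-1}\,\Gamma(\tilde S_ty)\,\Delta\zeta\;dt
$$

form a continuous invariant bundle that contracts at rate $\lambda_x$. The inequality $\|D\tilde f\|<\lambda_x$ ensures both that the integral converges and that $E^{cu}$ dominates this bundle. Adding the bundle to $E^s$ shows that the attractor is sectional-hyperbolic in $\mathbb R^N$. Its physical measure and entropy are those of $\tilde\Lambda$.

By M5, choose a trapping region with closure in the positive orthant. Then take $\lambda_s$ so large that $G_n=f_n+\lambda_sx_n>0$ on it. Theorem 2, with the rate equation as its own teacher and a sufficiently small tolerance, gives the claim for the affine readout $y$.

#### Ordinary leaky integrate-and-fire networks

For (4), $\nu_n(x)=\sigma(b_n+W_n\cdot x)$, where $\sigma(I)=1/\log\frac{I}{I-1}$ on $(1,\infty)$ and $\sigma'>0$. Admissibility implies [A1]. The rate field is

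$$
f_B(x)=-\lambda_sx+\sum_nB_n\nu_n(x).
$$

We arrange four properties in turn.

1. Choose finitely many neurons with $\|f_B-f^*\|_{C^1}<\delta$.
2. Add neurons with $B_n=0$ so that, at every point of $\overline U$, the Taylor jets of order $d$ of the $\nu_n$ span all such jets. It suffices to approximate in $C^d$ a basis of the polynomials of degree at most $d$.
3. Replace each neuron by two copies with outputs $B_n^+$ and $-B_n^-$, where $B_n=B_n^+-B_n^-$ and both vectors have positive entries. Since all $W_n$ have positive entries, every neuron is now purely excitatory or purely inhibitory.
4. Perturb the $W_n$ slightly so that any two are linearly independent. This is possible because $d\ge3$, and it preserves the first three properties.

We now fix $W$ and $b$ and let $B$ vary in a small open set $\mathcal B$ on which these properties persist. We show that (b) holds for almost every $B\in\mathcal B$.

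Fix $n\ne m$ and a rational number $q$, and put $\omega=\nu_n/\nu_m$. By property 4 and $\sigma'>0$, we have $\nabla\omega\ne0$ on a neighborhood of $\overline U$. Write $\mathcal L_f$ for differentiation along $f=f_B$.

Suppose that an orbit spends positive time in $\{\omega=q\}$. At an accumulation point of these times, all time derivatives of $\omega$ vanish. Hence some $x\in\overline U$ satisfies one of the systems

$$
f(x)=0,\qquad \omega(x)=q, \tag{S9}
$$

$$
\omega(x)=q,\qquad \mathcal L_f\omega(x)=\dots=\mathcal L_f^d\omega(x)=0,\qquad\text{with }f(x)\ne0. \tag{S10}
$$

Each consists of $d+1$ equations in $(x,B)$. We claim that their differentials are independent.

The equation $\omega=q$ does not involve $B$ and has nonzero $x$-gradient. It therefore suffices to show that the other $d$ equations have independent $B$-differentials. By property 2, variations of $B$ produce arbitrary variations of the $d$-jet of $f$ at $x$. This settles (S9).

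For (S10), choose an affine function $\xi$ with $\xi(x)=0$ and $\mathcal L_f\xi(x)=1$. For $1\le k\le d$, vary the jet of $f$ in the direction $f'=\xi^{k-1}\nabla\omega(x)$. The resulting variation of $\mathcal L_f^j\omega(x)$ is

$$
\sum_{i=0}^{j-1}\mathcal L_f^i\,\mathcal L_{f'}\,\mathcal L_f^{j-1-i}\omega(x).
$$

Terms with $i<k-1$ vanish. The variation is therefore zero for $j<k$, and equals $(k-1)!\,|\nabla\omega(x)|^2\ne0$ for $j=k$. The resulting matrix is triangular and invertible, which proves the claim.

The solution sets of (S9) and (S10) are thus contained in manifolds of dimension $\dim\mathcal B-1$. Their projections to $\mathcal B$ have measure zero. There are countably many choices of $n$, $m$ and $q$, so [A2] holds for almost every $B$. Theorem 2 applies to any such network. ∎
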